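\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\matr}[1]{\bm{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal G}
\newcommand{\Gh}{\hat{\mathcal G}}
\newcommand{\C}{\mathcal C}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathfrak F}
\newcommand{\one}{\bm 1}
\title{A Short Proof of the Dynamical Functional\\ Theory for Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\c{C}akmak, Opper, Winther and Fleury used dynamical functional theory to describe iterative algorithms for compressed sensing with invariant matrices by a scalar effective process. We give a short, self-contained proof of this description. We first sample independent copies of the effective process. We then construct a matrix, with exactly the prescribed distribution, for which these copies nearly solve the iteration. The formulas for the memory and the covariance enter through a single identity for the R-transform. The proof uses no earlier state evolution theorem, no combinatorics of partitions, and no smoothness or non-degeneracy assumption. The Gaussian field statistics of the single-step memory algorithm follow as a corollary.
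\end{abstract}

\section{Introduction}
We consider the recovery of a signal $\matr x\in\RR^K$ from
\begin{equation}
\matr y=\matr A\matr x+\matr n. \label{model}
\end{equation}
The signal has independent and identically distributed (iid) entries, $\matr A$ is a real $N\times K$ random matrix, and $\matr n\sim\mathcal N(\matr 0,\xi^{-1}{\bf I})$. Limits are taken as $K\to\infty$ at a fixed ratio $N/K$.

For iid Gaussian $\matr A$, approximate message passing (AMP) is described by state evolution \cite{Bayati}. \c{C}akmak, Opper, Winther and Fleury \cite{COWF} treated general iterations and all matrices whose Gramian $\matr A^\dagger\matr A$ is \emph{invariant}, meaning that orthogonal conjugation preserves its law. Their main result is that the components of the iteration decouple into copies of a scalar effective process. This process has a Gaussian driving field and a memory term, both determined by the R-transform of the spectrum. They obtained it by dynamical functional theory (DFT), through a saddle-point calculation that is not rigorous.

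Rigorous treatments of such limits usually begin with the matrix and work out the law of each new iterate. We proceed in the opposite order. We sample the predicted trajectory, and we write down what it should look like in the eigenbasis of the Gramian. This gives two lists of $2T$ vectors, where $T$ is the number of iterations. A short calculation shows that the lists have the same limiting inner products. A symmetry argument then gives an exactly Haar distributed matrix that nearly maps one list to the other. With this matrix as the eigenbasis, the predicted trajectory nearly solves the iteration.

Section~II collects the assumptions. Section~III states the theorem and Section~IV proves it. Section~V applies it to the single-step memory algorithm, and Section~VI concludes.

\subsection{Related works}
The DFT equations for invariant matrices go back to \cite{Opper16}. Bolthausen's conditioning method \cite{Bolt} was extended to Haar matrices in \cite{rang,Keigo}, and to long-memory orthogonal AMP in \cite{Keigo19}. Fan \cite{Fan} proved the AMP form of the predictions of \cite{Opper16} by combining it with sums over non-crossing partitions; a separate argument removes a non-degeneracy assumption. A diagrammatic proof is given in \cite{Gorini}. In \cite{FMWW}, an effective process for diffusions, and the positivity of its covariance, are deduced from Fan's theorem.

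The simplest earlier derivation we know, and the closest to ours, is that of Liu and Ma \cite{LiuMa}. They unfold the algorithm into a long-memory orthogonal AMP, import the state evolution theorem for that class, and convert the result to free cumulants. Like them, we split each iterate into its regression on the Gaussian fields and a residual, an idea from \cite{Dudeja}. Their recursively centered polynomials are the free Appell polynomials \cite{Ansh}. We use the generating function of these polynomials, which also appears in \cite{CO26}.

Reeves \cite{Reeves} treats Gaussian matrices by one coupling followed by a stability bound, and defines the memory coefficients by regression. Our proof follows that plan. The symmetry behind our coupling is the one underlying the subgroup algorithm \cite{DS}, Haar conditioning \cite{rang,Keigo} and Householder Dice \cite{Lu}. In \cite{CYFCL}, a Haar-free form of an algorithm is compared with its mean-field limit by induction over the iterations.

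Our contribution is to match two explicit lists of vectors before the matrix is drawn. As a result, the algorithm is never transformed into another one, and no conditional law of an actual iterate is computed. Inner products need only be controlled for vectors with (conditionally) independent components.

\subsection{Notations}
We keep the notation of \cite{COWF}. The transpose is $(\cdot)^\dagger$ and expectation is $\langle\cdot\rangle$. Calligraphic letters are $T\times T$ matrices indexed by $0,\ldots,T-1$, with identity $\I$, and $\one\in\RR^T$ is the vector of ones. A scalar process $\{e(t)\}_{t<T}$ is also read as a column $e\in\RR^T$. For vectors $\matr e(t)\in\RR^K$, the path of the $k$th component is $e_k\in\RR^T$. We write $\matr a\simeq\matr b$ if $\|\matr a-\matr b\|^2/K\to0$ in probability, and $O_P(\cdot)$ for bounds in probability.

\section{Preliminaries}
\begin{assumption}
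The Gramian $\matr A^\dagger\matr A$ is invariant. Almost surely, its spectral norm is bounded by a constant for all large $K$, and its empirical eigenvalue distribution converges to a non-random distribution with mean one.
\end{assumption}

Put $\matr J\triangleq\xi{\bf I}-\xi\matr A^\dagger\matr A$ and $\matr h\triangleq\xi\matr A^\dagger\matr y$. For fixed $T$, the dynamics studied in \cite{COWF} are
\begin{subequations}\label{dynamic}
\begin{align}
\matr m(t)&=f_t(\{\matr\gamma(\tau),\matr m(\tau)\}_{\tau<t}), &&1\le t<T,\\
\matr\gamma(t)&=\matr h+\matr J\matr m(t), &&0\le t<T,
\end{align}
\end{subequations}
where $f_t:\RR^{2t}\to\RR$ acts on each component separately.

\begin{assumption}
The pairs $(x_k,m_k(0))$ are iid copies of a square-integrable pair $(x,m(0))$. These pairs, $\matr A$ and $\matr n$ are independent. The $f_t$ are Borel functions with $|f_t(s)|\le c(1+\|s\|)$ for a constant $c$.
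\end{assumption}

\subsection{The R-transform}
Let the random variable $\lambda$ follow the limiting eigenvalue distribution of $\matr J$. It is bounded, $\lambda\le\xi$, and $\langle\lambda\rangle=0$. Its R-transform ${\rm R}(\omega)=\sum_{n\ge1}c_n\omega^{n-1}$ is analytic near zero, and is defined by requiring that $1/\omega+{\rm R}(\omega)$ invert the Cauchy transform $u\mapsto\langle(u-\lambda)^{-1}\rangle$ \cite[Ch.~3]{MS}. That is,
\begin{equation}
\left\langle\frac{1}{1-\omega(\lambda-{\rm R}(\omega))}\right\rangle=1 \label{Rdef}
\end{equation}
for small $\omega$. The $c_n$ are the free cumulants, and $c_1=\langle\lambda\rangle=0$. We use nothing else from free probability.

\subsection{The model in the eigenbasis}
With $\matr w\triangleq\xi\matr A^\dagger\matr n$, the field in \eqref{dynamic} reads
\begin{equation}
\matr\gamma(t)=\xi\matr x+\matr J(\matr m(t)-\matr x)+\matr w. \label{field}
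\end{equation}
Given $\matr A$, we have $\matr w\sim\mathcal N(\matr 0,\xi{\bf I}-\matr J)$. By invariance, $(\matr J,\matr w)$ therefore has the same law as
\begin{equation}
(\matr O^\dagger\matr\Lambda\matr O,\ \matr O^\dagger\tilde{\matr w}). \label{rep}
\end{equation}
Here $\matr\Lambda={\rm diag}(\lambda_1,\ldots,\lambda_K)$ holds the eigenvalues of $\matr J$, the vector $\tilde{\matr w}$ is $\mathcal N(\matr 0,\xi{\bf I}-\matr\Lambda)$ given $\matr\Lambda$, and $\matr O$ is a Haar orthogonal matrix independent of both.

\section{The Effective Stochastic Process}
An \emph{effective process} is a scalar process
\begin{subequations}\label{eff}
\begin{align}
m(t)&=f_t(\{\gamma(\tau),m(\tau)\}_{\tau<t}),\quad 1\le t<T,\\
\gamma&=\phi+\xi x\one+\Gh e,\qquad e\triangleq m-x\one, \label{effg}
\end{align}
\end{subequations}
in which $\phi\sim\mathcal N(0,\C_\phi)$ is independent of $(x,m(0))$, and
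\begin{align}
\Gh&={\rm R}(\G), \label{mem}\\
\C_\phi&=\xi\one\one^\dagger-\sum_{n\ge1}c_n\sum_{j=0}^{n-1}\G^j\one\one^\dagger(\G^\dagger)^{n-1-j}\nonumber\\
&\qquad\quad+\sum_{n\ge2}c_n\sum_{j=0}^{n-2}\G^j\C(\G^\dagger)^{n-2-j}. \label{cov}
\end{align}
The correlation matrix $\C$ and the strictly lower triangular response matrix $\G$ are required to satisfy
\begin{equation}
\C=\langle ee^\dagger\rangle,\qquad \langle(e-\G\phi)\phi^\dagger\rangle=0. \label{self}
\end{equation}
Since $\G$ is nilpotent, the sums are finite. Since $c_1=0$, the memory matrix $\Gh$ is strictly lower triangular.

In \cite{COWF} the response is defined as
\begin{equation}
\G(t,\tau)=\left\langle\frac{\partial m(t)}{\partial\phi(\tau)}\right\rangle. \label{response}
\end{equation}
This choice satisfies \eqref{self} by Gaussian integration by parts. It suffices that $m$ be a locally Lipschitz function of $\phi$ that is almost surely differentiable with integrable gradient; $\C_\phi$ may be singular. We work with \eqref{self} because it also makes sense without derivatives.

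The generating functional of \cite{COWF} is the value of $Z(\{\matr l(t)\})=\exp({\rm i}\sum_t\matr\gamma(t)^\dagger\matr l(t))$ on the solution of \eqref{dynamic}.

\begin{theorem}\label{main}
Under Assumptions 1 and 2 an effective process exists. Fix any effective process, and suppose that each $f_t$ is almost surely continuous at the point $\{\gamma(\tau),m(\tau)\}_{\tau<t}$. Then the following hold.

(a) The solution of \eqref{dynamic} can be coupled with vectors $\matr m^*(t),\matr\gamma^*(t)$ such that the triples $(x_k,m_k^*,\gamma_k^*)$, $k\le K$, are iid copies of $(x,m,\gamma)$ and
\begin{equation*}
\varepsilon_K\triangleq\frac1K\sum_{t<T}\Big(\|\matr m(t)-\matr m^*(t)\|^2+\|\matr\gamma(t)-\matr\gamma^*(t)\|^2\Big)
\end{equation*}
tends to zero in probability.

(b) For every fixed $\ell$, uniformly over $\sum_{k,t}|l_k(t)|\le\ell$,
\begin{equation}
\langle Z(\{\matr l(t)\})\rangle-\prod_{k=1}^K\big\langle \exp({\rm i}\,\gamma^\dagger l_k)\big\rangle\to0. \label{factor}
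\end{equation}
Any fixed number of the triples $(x_k,m_k,\gamma_k)$ converge jointly in law to independent copies of $(x,m,\gamma)$.
\end{theorem}

Part (b) is the decoupling asserted in \cite[Sec.~III]{COWF}; its remainder term is discussed in Section~\ref{sec:rate}. The continuity condition holds for all continuous $f_t$. It also allows hard thresholding, provided the threshold is hit with probability zero.

\section{The Coupling Construction}
\subsection{An identity for the covariance}
In the eigenbasis, $\matr J$ acts as multiplication by $\lambda$. Comparing \eqref{field} with \eqref{effg}, and writing $r\triangleq e-\G\phi$, we expect a component in that basis to satisfy
\begin{equation}
\lambda\tilde e+\tilde w\one=\tilde\phi+\Gh\tilde e,\qquad \tilde e=\tilde r+\G\tilde\phi. \label{spec}
\end{equation}
This linear system is solved by $\tilde\phi=\mathcal P_\lambda\tilde r+\tilde w\,\mathcal H_\lambda\one$, where
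\begin{equation*}
\mathcal H_\lambda\triangleq\big(\I-(\lambda\I-\Gh)\G\big)^{-1},\qquad
\mathcal P_\lambda\triangleq\mathcal H_\lambda(\lambda\I-\Gh).
\end{equation*}
Both matrices are lower triangular and polynomial in $\lambda$.

\begin{lemma}\label{alg}
Let $\G$ be any strictly lower triangular matrix and $\C$ any symmetric matrix. Define $\Gh$ and $\C_\phi$ by \eqref{mem} and \eqref{cov}, and put $\C_r\triangleq\C-\G\C_\phi\G^\dagger$. Then $\langle\mathcal P_\lambda\rangle=0$ and
\begin{equation}
\big\langle\mathcal P_\lambda\C_r\mathcal P_\lambda^\dagger+(\xi-\lambda)\mathcal H_\lambda\one\one^\dagger\mathcal H_\lambda^\dagger\big\rangle=\C_\phi. \label{key}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let a power series $F=\sum F_{jk}\omega^jz^k$ act on matrices by $F[\mathcal X]\triangleq\sum F_{jk}\G^j\mathcal X(\G^\dagger)^k$. Products of series act by composition. With
\begin{equation*}
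D\triangleq\frac{{\rm R}(\omega)-{\rm R}(z)}{\omega-z},\qquad E\triangleq\xi-{\rm R}(\omega)-zD,
\end{equation*}
definition \eqref{cov} becomes
\begin{equation}
\C_\phi=D[\C]+E[\one\one^\dagger]. \label{covD}
\end{equation}
The matrices $\mathcal H_\lambda$ and $\mathcal P_\lambda$ result from substituting $\G$ for $\omega$ in
\begin{equation*}
H_\omega\triangleq\frac1{1-\omega(\lambda-{\rm R}(\omega))},\qquad P_\omega\triangleq(\lambda-{\rm R}(\omega))H_\omega.
\end{equation*}
Since $H_\omega=1+\omega P_\omega$, equation \eqref{Rdef} says that $\langle P_\omega\rangle=0$. This proves the first claim.

Put $V\triangleq\langle P_\omega P_z\rangle$ and $M\triangleq\langle H_\omega H_z\rangle=1+\omega zV$. From $\lambda H_\omega=P_\omega+{\rm R}(\omega)H_\omega$ we get
\begin{equation*}
\langle\lambda H_\omega H_z\rangle=zV+{\rm R}(\omega)M.
\end{equation*}
The left side is symmetric in $\omega$ and $z$, so it also equals $\omega V+{\rm R}(z)M$. Hence $V=MD$, and consequently
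\begin{equation*}
M(1-\omega zD)=1,\qquad\langle(\xi-\lambda)H_\omega H_z\rangle=ME.
\end{equation*}
Using $\C_r=\C-(\omega z)[\C_\phi]$ and \eqref{covD}, the left side of \eqref{key} is
\begin{equation*}
M\big[D[\C_r]+E[\one\one^\dagger]\big]=\big(M(1-\omega zD)\big)[\C_\phi],
\end{equation*}
which equals $\C_\phi$.
\end{IEEEproof}

\subsection{Existence of the effective process}\label{sec:exist}
Suppose that \eqref{eff}--\eqref{self} hold for the times before $t$; for $t=0$ there is nothing to assume. Then $e(t)$ is determined and square-integrable. Choose row $t$ of $\G$ so that $\sum_{\tau<t}\G(t,\tau)\phi(\tau)$ is the $L^2$ projection of $e(t)$ onto the span of $\{\phi(\tau)\}_{\tau<t}$. Now $\G$ and $\C$, and hence $\Gh$ and $\C_\phi$, are defined on $[0,t]$. By triangularity they extend the earlier matrices.

The last column of $\G$ vanishes, so $r=e-\G\phi$ is defined on $[0,t]$ without reference to $\phi(t)$. Its entries are orthogonal to $\{\phi(\tau)\}_{\tau<t}$, and so
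\begin{equation}
\langle rr^\dagger\rangle=\C-\G\C_\phi\G^\dagger=\C_r. \label{Cr}
\end{equation}
Thus $\C_r$ is positive semidefinite. By \eqref{key} and $\lambda\le\xi$, so is $\C_\phi$. We may therefore adjoin $\phi(t)$ with the required covariances, as a linear combination of its predecessors plus an independent centered Gaussian variable. This $\phi(t)$ is again orthogonal to $r$, which completes the step.

From now on the effective process is fixed. Whichever one is chosen, \eqref{self} gives $\langle r\phi^\dagger\rangle=0$ and \eqref{Cr}.

\subsection{A Haar matrix joining two lists of vectors}
\begin{lemma}\label{haar}
Fix $L$. For each $K>L$, let $(\matr b_i,\tilde{\matr b}_i)_{i\le L}$ be pairs of random vectors in $\RR^K$. Let $\F_i$ be generated by a $\sigma$-field $\F_0$ and the first $i$ pairs. Assume the following.

(i) For all $i,j$, the quantities $\matr b_i^\dagger\matr b_j/K$ and $\tilde{\matr b}_i^\dagger\tilde{\matr b}_j/K$ converge in probability to the same constant.

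(ii) For each $i$, either $\matr b_i$ is $\F_{i-1}$-measurable and
\begin{equation*}
\tilde{\matr b}_i=\sum_{j<i}\beta_{ij}\tilde{\matr b}_j+\sigma_i\matr g_i
\end{equation*}
with $\matr g_i\sim\mathcal N(\matr 0,{\bf I})$ independent of $\F_{i-1}$, or the same holds with the two lists exchanged. The alternative and the numbers $\beta_{ij},\sigma_i$ are non-random and do not depend on $K$.

Then, on an extension of the probability space, there is a Haar orthogonal matrix $\matr O$, independent of $\F_0$, such that $\matr O\matr b_i\simeq\tilde{\matr b}_i$ for all $i$.
\end{lemma}
\begin{IEEEproof}
Applying the same fixed invertible triangular substitution to both lists preserves (i), the $\F_i$ and the conclusion. We may thus assume that $\beta_{ij}=0$ and $\sigma_i\in\{0,1\}$. If $\sigma_i=0$, one member of the pair is zero and the other is $\simeq\matr 0$ by (i). Every orthogonal matrix satisfies the conclusion for such a pair, so we discard it.

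Each remaining pair contains the vector $\matr g_i$. Its inner products with earlier vectors are $O_P(\sqrt K)$, and $\|\matr g_i\|^2/K\to1$. So both normalized Gram matrices tend to the identity, and so do their Cholesky factors. Applying Gram--Schmidt to each list therefore gives orthonormal systems $(\matr q_i)$ and $(\tilde{\matr q}_i)$ with\footnote{If a vector lies in the span of the orthonormal vectors already built, replace it by the first coordinate vector that does not. This happens with vanishing probability, and with probability zero for $\matr g_i$.}
\begin{equation}
\sqrt K\matr q_i\simeq\matr b_i,\qquad\sqrt K\tilde{\matr q}_i\simeq\tilde{\matr b}_i. \label{GS}
\end{equation}

The orthogonal matrices that map $\matr q_j$ to $\tilde{\matr q}_j$ for all $j\le i$ form a coset of a compact group. Let $\nu_i$ be the uniform law on this coset. It is the only law on the coset that is invariant under left multiplication by the orthogonal matrices fixing $\tilde{\matr q}_1,\ldots,\tilde{\matr q}_i$. It is likewise characterized by right multiplication by those fixing $\matr q_1,\ldots,\matr q_i$. We claim that
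\begin{equation}
\langle\nu_i\mid\F_{i-1}\rangle=\nu_{i-1}. \label{mart}
\end{equation}
By symmetry, suppose that $\tilde{\matr b}_i=\matr g_i$, and condition on $\F_{i-1}$. Then $\matr q_i$ is fixed. Let $\matr W$ be orthogonal and fix $\tilde{\matr q}_1,\ldots,\tilde{\matr q}_{i-1}$. Left multiplication by $\matr W$ changes $\nu_i$ only by replacing $\tilde{\matr q}_i$ with $\matr W\tilde{\matr q}_i$. These two vectors have the same law, because $\matr W\matr g_i\sim\matr g_i$. Hence the average of $\nu_i$ is invariant under every such $\matr W$. It is carried by the coset of $\nu_{i-1}$, which proves \eqref{mart}.

Given $\F_L$, draw $\matr O$ from $\nu_L$. By \eqref{mart}, its law given $\F_0$ is $\nu_0$, the Haar measure. By \eqref{GS}, $\matr O\matr b_i\simeq\tilde{\matr b}_i$.
\end{IEEEproof}

\subsection{The effective process nearly solves the dynamics}
Draw $K$ iid copies of the effective process. Collect them in the vectors $\matr x$, $\matr m^*(t)$, $\matr\gamma^*(t)$, $\matr\phi(t)$, $\matr r(t)$ and $\matr e(t)=\matr m^*(t)-\matr x$, and set $\matr m(0)=\matr m^*(0)$. Independently, draw $(\matr\Lambda,\tilde{\matr w})$ as in \eqref{rep}. Independently again, draw iid paths $\tilde r_k\sim\mathcal N(0,\C_r)$, and put
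\begin{equation}
\tilde\phi_k\triangleq\mathcal P_{\lambda_k}\tilde r_k+\tilde w_k\mathcal H_{\lambda_k}\one,\qquad
\tilde e_k\triangleq\tilde r_k+\G\tilde\phi_k. \label{tilde}
\end{equation}
Let $\F_0$ be generated by $(\matr x,\matr m(0),\matr\Lambda,\tilde{\matr w})$. We apply Lemma~\ref{haar} to the lists
\begin{align*}
&\matr r(0),\ \matr\phi(0),\ \ldots,\ \matr r(T-1),\ \matr\phi(T-1),\\
&\tilde{\matr r}(0),\ \tilde{\matr\phi}(0),\ \ldots,\ \tilde{\matr r}(T-1),\ \tilde{\matr\phi}(T-1).
\end{align*}

To check (ii), note that $\matr r(t)$ is a function of $\matr x$, $\matr m(0)$ and $\{\matr\phi(\tau)\}_{\tau<t}$. By triangularity, $\tilde{\matr\phi}(t)$ is a function of $\matr\Lambda$, $\tilde{\matr w}$ and $\{\tilde{\matr r}(\tau)\}_{\tau\le t}$. Their partners $\tilde{\matr r}(t)$ and $\matr\phi(t)$ belong to two Gaussian processes with iid components, independent of each other and of $\F_0$. Each partner is thus a fixed linear combination of its own past plus a multiple of a fresh standard Gaussian vector.

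To check (i), note that the normalized Gram matrix of the first list converges by the law of large numbers. Its limit has the blocks $\langle rr^\dagger\rangle=\C_r$, $\langle\phi r^\dagger\rangle=0$ and $\langle\phi\phi^\dagger\rangle=\C_\phi$. Given $\matr\Lambda$, the components $(\tilde r_k,\tilde\phi_k)$ of the second list are independent centered Gaussian vectors. Their corresponding covariance blocks are $\C_r$, $\mathcal P_{\lambda_k}\C_r$ and
\begin{equation*}
\mathcal P_{\lambda_k}\C_r\mathcal P_{\lambda_k}^\dagger+(\xi-\lambda_k)\mathcal H_{\lambda_k}\one\one^\dagger\mathcal H_{\lambda_k}^\dagger.
\end{equation*}
These are polynomials in $\lambda_k$. By Assumption~1 and Lemma~\ref{alg}, their averages over $k$ tend to $\C_r$, $0$ and $\C_\phi$. The normalized inner products have conditional variance $O_P(1/K)$, so (i) follows from Chebyshev's inequality.

We obtain a Haar matrix $\matr O$, independent of $\F_0$, with $\matr O\matr r(t)\simeq\tilde{\matr r}(t)$ and $\matr O\matr\phi(t)\simeq\tilde{\matr\phi}(t)$. By linearity, $\matr O\matr e(t)\simeq\tilde{\matr e}(t)$. Define $(\matr J,\matr w)$ by \eqref{rep}. Then $(\matr x,\matr m(0),\matr J,\matr w)$ has exactly the law prescribed by the model. Since \eqref{tilde} solves \eqref{spec},
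\begin{align}
\matr J\matr e(t)+\matr w&\simeq\matr O^\dagger\big(\matr\Lambda\tilde{\matr e}(t)+\tilde{\matr w}\big)\nonumber\\
&=\matr O^\dagger\Big(\tilde{\matr\phi}(t)+\sum_{\tau<t}\Gh(t,\tau)\tilde{\matr e}(\tau)\Big)\nonumber\\
&\simeq\matr\phi(t)+\sum_{\tau<t}\Gh(t,\tau)\matr e(\tau)\nonumber\\
&=\matr\gamma^*(t)-\xi\matr x. \label{verify}
\end{align}

\subsection{Completion of the proof of Theorem~\ref{main}}
Run \eqref{dynamic} with these data. By \eqref{field}, \eqref{verify} and $\|\matr J\|=O_P(1)$, the relation $\matr m(t)\simeq\matr m^*(t)$ implies $\matr\gamma(t)\simeq\matr\gamma^*(t)$. Part (a) follows by induction once we know that $f_t$ preserves $\simeq$. For Lipschitz $f_t$ this is immediate.

In general, for $\kappa\ge c$ put\footnote{This function is Borel. It equals $\max(f^+-f_t,f_t-f^-)$, where $f^+$ and $f^-$ are the upper and lower $\kappa$-Lipschitz envelopes of $f_t$.}
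\begin{equation*}
\Delta_\kappa(s)\triangleq\sup_{s'}\big(|f_t(s')-f_t(s)|-\kappa\|s'-s\|\big).
\end{equation*}
The expression under the supremum is at most $2c(1+\|s\|)-(\kappa-c)\|s'-s\|$. Hence $0\le\Delta_\kappa(s)\le2c(1+\|s\|)$, and $\Delta_\kappa(s)\to0$ as $\kappa\to\infty$ wherever $f_t$ is continuous. Let $s_k$ and $s_k^*$ be the arguments of $f_t$ in the $k$th component of the two trajectories. Then $\|\matr m(t)-\matr m^*(t)\|^2/K$ is at most
\begin{equation*}
\frac{2\kappa^2}K\sum_k\|s_k-s_k^*\|^2+\frac2K\sum_k\Delta_\kappa(s_k^*)^2.
\end{equation*}
As $K\to\infty$, the first term vanishes by the induction hypothesis, and the second tends to $2\langle\Delta_\kappa(s_1^*)^2\rangle$. This limit tends to zero as $\kappa\to\infty$, by dominated convergence. Part (a) is proved.

For (b), observe that the law of each of the two trajectories is invariant under permutations of the components. Both terms in \eqref{factor} are therefore unchanged if the sources $l_k$ are permuted uniformly at random. We use $|{\rm e}^{{\rm i}a}-{\rm e}^{{\rm i}b}|\le\min(2,|a-b|)$ and average over the permutation first. Since $K^{-1}\sum_k|\gamma_k(t)-\gamma_k^*(t)|\le\sqrt{\varepsilon_K}$, the difference in \eqref{factor} has modulus at most $\langle\min(2,\ell\sqrt{\varepsilon_K})\rangle\to0$. The same bound holds when sources are also attached to $\matr m(t)$ and $\matr x$. L\'evy's continuity theorem then gives the joint convergence in law. \hfill$\blacksquare$

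\subsection{The size of the remainder}\label{sec:rate}
The factorization in \cite{COWF} is written with an $O(1/K)$ term for each component. Assumption~1 lets the spectrum converge arbitrarily slowly, so a rate needs a further hypothesis. Suppose that ${\rm tr}(\matr J^n)-K\langle\lambda^n\rangle=O_P(1)$ for every $n$, that $(x,m(0))$ has fourth moments, and that the $f_t$ are Lipschitz. Then the proof above gives
\begin{equation*}
\varepsilon_K=O_P(1/K).
\end{equation*}
Indeed, both Gram matrices now converge at rate $O_P(K^{-1/2})$. The Cholesky factor is smooth near the identity, so the errors in \eqref{GS} have norm $O_P(1)$. In a discarded pair, the vector from the first list has iid entries with zero second moment, so it vanishes. The other vector has conditional mean squared norm $\sum_kp(\lambda_k)=O_P(1)$, where $p$ is a polynomial with $\langle p(\lambda)\rangle=0$. Thus the error in \eqref{verify} has norm $O_P(1)$, and the Lipschitz induction preserves this order.

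Some restriction on the sources is also necessary. Take $T=1$, $x=m(0)=0$, and $\matr A$ with iid $\mathcal N(0,1/N)$ entries. Then $\langle Z\rangle=(1+\xi\|\matr l(0)\|^2/N)^{-N/2}$, whereas the product in \eqref{factor} is $\exp(-\xi\|\matr l(0)\|^2/2)$. For $\|\matr l(0)\|^2=K$, their ratio is exponentially large in $K$. The factorization should therefore be read as a statement about marginals, which is how it is used in \cite{COWF}.

\section{The Field Statistic of the Single-Step Memory Design}
Assume that $c_2>0$, so that ${\rm R}^{-1}(\omega)=\sum_{n\ge1}a_n\omega^n$ exists near zero, and that $x$ is not constant. For $v>0$, let $q_{\psi;v}$ be the law of $x$ reweighted by $\exp(-v(x-\psi)^2/2)$, and let $\eta_v(\psi)$ be its mean. Then $\eta_v$ is smooth, and $\eta_v'(\psi)/v>0$ is the variance of $q_{\psi;v}$. The weight decreases in $(x-\psi)^2$, so
\begin{equation*}
\langle(x-\psi)^2\rangle_{q_{\psi;v}}\le\langle(x-\psi)^2\rangle.
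\end{equation*}
Hence $\eta_v$ grows at most linearly and $\eta_v'$ at most quadratically. Both Theorem~\ref{main} and \eqref{response} thus apply to this denoiser for every square-integrable prior.

Fix numbers $v(t)>0$ and $\chi(0)>0$. The single-step memory algorithm of \cite{COWF} is $\matr m(t+1)=\eta_{v(t)}(\matr\psi(t))$, where
\begin{equation}
\matr\psi(t)=\frac{Q(t)}{v(t)}\sum_{\tau=0}^ta_{t+1-\tau}\left(\frac{\matr\gamma(\tau)}{d(\tau)}-\frac{\matr m(\tau-1)}{d(\tau-1)}\right). \label{ssm}
\end{equation}
The last fraction is omitted for $\tau=0$. The coefficients are defined recursively from the effective process by $Q(-1)=1$,
\begin{gather}
Q(t)=Q(t-1){\rm R}(\chi(t)),\qquad d(t)=\chi(t)Q(t-1),\nonumber\\
\chi(t+1)=\langle\eta_{v(t)}'(\psi(t))\rangle/v(t). \label{chi}
\end{gather}
As the algorithm requires, we take the numbers ${\rm R}(\chi(t))$ to be defined and nonzero.

In \cite{COWF}, the average posterior variance \eqref{chi} is also identified with the mean-square error $\C(t+1,t+1)$. The two agree when the denoiser is matched to the law of $\psi(t)$. In general it is \eqref{chi} that determines the response, so we use it as the definition.

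Finally, set $\zeta(-1)=0$, $\zeta(t)=Q(t)\sum_{\tau\le t}a_{t+1-\tau}/d(\tau)$, and
\begin{equation*}
{\rm B}(\omega,z)\triangleq\frac{z-\omega}{1/{\rm R}^{-1}(\omega)-1/{\rm R}^{-1}(z)}=\sum_{j,k\ge1}B_{j,k}\,\omega^jz^k.
\end{equation*}

\begin{corollary}
Under the coupling of Theorem~\ref{main}, $\matr\psi(t)\simeq\matr\theta(t)+\sigma_x(t)\matr x$. The paths $\theta_k$ are iid, centered Gaussian with covariance $\C_\theta$, and independent of $\matr x$. Moreover,
\begin{align}
\sigma_x(t)&=\frac{\xi\zeta(t)-{\rm R}(\chi(t))\zeta(t-1)}{v(t)}, \label{sig}\\
\C_\theta(t,t')&=\frac{\sigma_x(t)\zeta(t')}{v(t')}+\frac{Q(t)Q(t')}{v(t)v(t')}\sum_{\tau=0}^t\sum_{s=0}^{t'}\nonumber\\
&\quad\frac{B_{t+1-\tau,\,t'+1-s}\,\big(\C(\tau,s)-\chi(s)\zeta(s-1)\big)}{d(\tau)d(s)}. \label{covth}
\end{align}
\end{corollary}
\begin{IEEEproof}
Take $T>\max(t,t')+1$. Let $\mathcal S$ have the entries $\mathcal S(t,t-1)=d(t)/d(t-1)$ and zeros elsewhere. Then
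\begin{equation}
\mathcal S^n(t,\tau)=\delta_{n,t-\tau}\,d(t)/d(\tau). \label{Spow}
\end{equation}
With $\G_0\triangleq{\rm R}^{-1}(\mathcal S)$, the scalar version of \eqref{ssm} says that $v(t)\chi(t+1)\psi(t)$ is entry $t+1$ of $\G_0(\gamma-\mathcal Sm)$.

We construct the effective process as in Section~\ref{sec:exist}, with the response \eqref{response}. Suppose that $\G=\G_0$ on $[0,t]$, which is trivial for $t=0$. Then $\Gh=\mathcal S$ on $[0,t]$, and \eqref{effg} gives
\begin{equation}
\psi(t)=\frac{[\G_0\phi+x(\xi\I-\mathcal S)\G_0\one](t+1)}{v(t)\chi(t+1)}. \label{psi}
\end{equation}
Differentiating $\eta_{v(t)}(\psi(t))$ and using \eqref{chi}, we find that row $t+1$ of $\G$ is that of $\G_0$. By induction, $\G=\G_0$ and \eqref{psi} holds throughout. Since $[\G\one](t+1)=\chi(t+1)\zeta(t)$, the coefficient of $x$ in \eqref{psi} is \eqref{sig}. The remaining term is the Gaussian field $\theta(t)$.

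By \eqref{covD}, the covariance of $\G\phi$ is
\begin{equation*}
(\xi\I-\mathcal S)\G\one(\G\one)^\dagger+(\omega zD)\big[\C-\one(\G\one)^\dagger\big].
\end{equation*}
Now $\omega zD={\rm B}({\rm R}(\omega),{\rm R}(z))$ and ${\rm R}(\G)=\mathcal S$, so that $(\omega zD)[\mathcal X]=\sum B_{j,k}\mathcal S^j\mathcal X(\mathcal S^\dagger)^k$. Reading off entry $(t+1,t'+1)$ with \eqref{Spow}, and normalizing as in \eqref{psi}, gives \eqref{covth}. Since \eqref{ssm} is linear in the trajectory, Theorem~\ref{main}(a) transfers \eqref{psi} to $\matr\psi(t)$.
\end{IEEEproof}

Equations \eqref{sig} and \eqref{covth} are the field statistics of \cite[Sec.~V]{COWF}.

\section{Summary and Outlook}
We have proved the effective process of \cite{COWF} from two elementary facts. The defining equation of the R-transform makes the inner products of the process agree with those of an explicit counterpart in the eigenbasis. A matrix drawn uniformly among those that join the two orthonormalized lists is Haar distributed. The first fact also shows that the covariance \eqref{cov} is positive semidefinite.

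Our results concern a fixed number of iterations. The comparisons with the Thouless--Anderson--Palmer equations and the replica ansatz in \cite{COWF} assume convergence as $t\to\infty$, which we have not addressed. A natural next step is to track the dependence of Lemma~\ref{haar} on the length of the lists, so that $T$ may grow with $K$.

\end{document}
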